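\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}_{2^t}}

\title{Private Information Retrieval with Side Information:\\
A Counting Proof of the Single-Server Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user holds $M$ of the $K$ messages stored on a server and wants to
retrieve another one without revealing its index. Kadhe, Garcia,
Heidarzadeh, El Rouayheb, and Sprintson showed that, when the demand and the
side information are uniformly distributed, the optimal download is
$\lceil K/(M+1)\rceil$ messages. We give a short, self-contained proof in
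which this number appears only as the least number of $(M+1)$-sets that
cover $K$ points. For achievability, the user sends a random cover, and
privacy follows from symmetry, with no divisibility cases and no
probabilities to compute. For the converse, we count the databases that
produce a given answer. The count needs no index coding and no chain rule,
and it applies to queries that depend on the contents of the side
information. We also derive the capacity when the side information is
private as well, for distributions of full support, and the known
multi-server achievable rate, for the uniform distribution.
\end{abstract}

\section{Introduction}

In Private Information Retrieval (PIR)~\cite{chor}, a user fetches one of
$K$ messages from a server that must learn nothing about which one is
wanted. With one server and perfect privacy, nothing beats fetching all $K$.
Kadhe et al.~\cite{kadhe} discovered that side information changes this. A
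user who already holds a uniformly random set of $M$ other messages, unknown
to the server, needs to download exactly
\[
g\triangleq\left\lceil\frac{K}{M+1}\right\rceil
\]
messages. This paper gives a simpler proof of their theorem. A small case in
which $M+1$ does not divide $K$ already shows the whole achievability
argument.

\begin{example}[a random cover]\label{ex:cover}
Let $K=3$ and $M=1$, and write $ij$ for $\{i,j\}$. Six ordered pairs of
$2$-sets cover $\{1,2,3\}$. Sort them by the first set that contains $1$:
\[
\begin{array}{c|ccc}
12 & (12,13) & (12,23) & (23,12)\\
13 & (13,12) & (13,23) & (23,13)
\end{array}
\]
A user who wants $X_1$ and holds $X_i$ sends a random entry of row $1i$, and
receives the sum of the messages in each of its two sets. One sum is
$X_1+X_i$, so the user can decode. The server sees a random entry of a random
row, that is, a uniformly random cover. It would see the same for any other
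demand.
\end{example}

\subsection{Our Contributions}

We prove the main theorem of~\cite{kadhe} (Theorem~\ref{thm:main} below) in
two lemmas, neither of which relies on an earlier result.

The scheme is specified by a single condition on a uniformly random cover.
This replaces the placement procedures of earlier schemes, and one
relabeling argument replaces their privacy calculations.

The converse fixes messages a few at a time and tracks one number, the
fraction of databases that give a prescribed answer. It holds for every
message length and for nonlinear schemes. It also allows the query to depend
on the contents of the side information, as the model of~\cite{kadhe} does.
The earlier converses discussed below first attach to each message a fixed
set of $M$ others from which it can be decoded. We skip this step, which can
fail for content-dependent queries (Remark~\ref{rem:adaptive}).

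\subsection{Related Work}

The converse in~\cite{kadhe} reduces the problem to index coding, invokes the
acyclic induced subgraph bound, and builds such a subgraph greedily.
Heidarzadeh, Kazemi, and Sprintson~\cite{hks18,hks19} run the greedy
selection directly, using the chain rule for entropy at each step; see also
Li and Gastpar~\cite{lg-single}. Kadhe, Heidarzadeh, Sprintson, and
Koyluoglu~\cite{lrc} treat the databases with a given answer as a locally
recoverable code. The queries in~\cite{hks19,lrc} are assumed not to depend
on message contents. We take the greedy selection from~\cite{kadhe} and the
idea of fixing an answer from~\cite{lrc}. We combine them in a density
increment, a standard device in combinatorics.

Downloading sums over groups of messages is the idea of the Partition and
Code scheme~\cite{kadhe}, which treats one short group separately.
Overlapping groups of equal size appear in~\cite{hks18}, with a specially
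weighted distribution. The closest schemes to ours are Modified
Partition-and-Code~\cite{hks19}, which also serves the demand from the first
group containing it, and the scheme of~\cite[Theorem~2]{lrc}. Both assemble a
permutation in stages, and~\cite{lrc} proves it uniform by multiplying the
probabilities of the stages. Our scheme is a variant of these. What is new is
its description by conditioning, which leaves only a symmetry to check.

For several servers we follow the reduction in~\cite{kadhe}, with the code of
Tian, Sun, and Chen~\cite{tsc} in place of that of Sun and Jafar~\cite{sj}.
The resulting rate is known. Its optimality is the subject
of~\cite{lg-multi} and is not treated here.

\section{Problem Formulation}

Let $0\le M<K$ and $[K]=\{1,\dots,K\}$. The database $X=(X_1,\dots,X_K)$ is
uniform on $\F^K$. The demand index $W\in[K]$ and the side information index
set $S\subseteq[K]\setminus\{W\}$, with $|S|=M$, are jointly independent of
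$X$. Lowercase letters denote realizations, and $x_s=(x_i)_{i\in s}$. The
\emph{uniform distribution} gives the same probability to all pairs $(w,s)$
with $w\notin s$ and $|s|=M$. A distribution has \emph{full support} if all
these pairs have positive probability.

A single-server scheme has three parts.
\begin{enumerate}
\item The user sends a discrete query $Q$. Given $(W,S,X)=(w,s,x)$, it equals
$q$ with probability $p(q\mid w,s,x_s)$.
\item The server returns an answer $A=f(Q,X)$.
\item The user recovers $X_W=D(W,S,X_S,Q,A)$ with probability
one.\footnote{The decoding condition displayed in~\cite{kadhe} omits $Q$,
although the Partition and Code decoder uses it. Admitting $Q$ only
strengthens a converse. To meet the condition literally, append the query to
the answer. In our schemes this costs a number of bits independent of $t$,
so the results are unaffected.}
\end{enumerate}

\begin{definition}
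A scheme is \emph{$W$-private} if $W$ is independent of $(Q,A,X)$, and
\emph{$(W,S)$-private} if $(W,S)$ is independent of $(Q,A,X)$.
\end{definition}

Let $A^{[w,s]}$ denote the answer conditioned on $(W,S)=(w,s)$. The
\emph{rate} is $t/H(A^{[w,s]})$. Our bounds hold for each $(w,s)$ of positive
probability, so the denominator may be either averaged or maximized over
these pairs. The \emph{capacities} $C_W$ and $C_{W,S}$ are the suprema of the
rate over all $t$ and all schemes with the respective kind of privacy.

With $N$ non-colluding servers that each store $X$, every server receives its
own query. Privacy is required at each server separately, the decoder sees
all queries and answers, and the entropies of the answers are added.

\section{Main Results}

The main theorem is~\cite[Theorem~1]{kadhe}.

\begin{theorem}\label{thm:main}
For one server and uniformly distributed $(W,S)$,
\[
C_W=\left\lceil\frac{K}{M+1}\right\rceil^{-1}.
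\]
The upper bound holds for every distribution of $(W,S)$ in which each demand
index has positive probability.
\end{theorem}

Its entire proof is in Section~\ref{sec:W}. The same arguments give the two
companion results.

\begin{theorem}\label{thm:WS}
For one server and any distribution of $(W,S)$ with full support,
$C_{W,S}=(K-M)^{-1}$.
\end{theorem}

The support condition is not stated in~\cite[Theorem~2]{kadhe}, but the proof
there uses it, and it cannot simply be dropped. If $K=4$, $M=1$, and
$S\cup\{W\}$ is always $\{1,2\}$ or $\{3,4\}$, then the fixed answer
$(X_1+X_2,X_3+X_4)$ has rate $1/2>1/3$.

\begin{theorem}\label{thm:multi}
For $N\ge2$ servers, uniformly distributed $(W,S)$, and
$g=\lceil K/(M+1)\rceil$,
\[
C_W\ge\left(1+\frac1N+\dots+\frac1{N^{g-1}}\right)^{-1}.
\]
\end{theorem}

When $M+1$ divides $K$, this is~\cite[Theorem~3]{kadhe}.

\section{$W$-Privacy Problem}\label{sec:W}

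We use one fact about $g$: it is the least number of $(M+1)$-subsets of $[K]$
whose union is $[K]$.

\subsection{Converse for Theorem~\ref{thm:main}}

Fix a query $q$ of positive probability and an answer $a$. A \emph{box} is a
set of databases obtained by fixing the values of some coordinates and
leaving the rest free. The \emph{density} $\delta(B)$ of a box $B$ is the
fraction of $x\in B$ with $f(q,x)=a$.

Call $(w,s,y)$ a \emph{sender} if the event
\[
E_{w,s,y}=\{W=w,\ S=s,\ X_s=y,\ Q=q\}
\]
has positive probability. The query depends on $X$ only through the side
information. Hence, given $E_{w,s,y}$, the database is uniform on the box
$B_{s,y}=\{x:x_s=y\}$.

\begin{lemma}\label{lem:converse}
Suppose that $\PP(W=i)>0$ for all $i\in[K]$. Then every $W$-private scheme has
$H(A^{[w,s]})\ge gt$ for each $(w,s)$ of positive probability.
\end{lemma}

\begin{proof}
By privacy, the quantity
\begin{multline*}
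\PP(Q=q\mid W=w,X=x)\\
=\sum_s\PP(S=s\mid W=w)\,p(q\mid w,s,x_s)
\end{multline*}
is the same function of $x$ for every $w$. The right side does not involve
$x_w$, so this function depends on no coordinate and equals $\PP(Q=q)$. Thus
$X$ is uniform given $Q=q$ and $W=w$, for every $w$.

Let $w$ be a free coordinate of a box $B$. We have two moves.

\smallskip\noindent
(a) \emph{Fixing side information need not lower the density:} there is a
sender $(w,s,y)$ for which $B\cap B_{s,y}$ is a box of density at least
$\delta(B)$. Indeed,
\[
\delta(B)=\PP(A=a\mid Q=q,\ W=w,\ X\in B),
\]
and conditioning further on $(S,X_S)$ writes this as a weighted average of
such densities. The coordinate $w$ stays free, since $w\notin s$.

\smallskip\noindent
(b) \emph{Decoding multiplies the density by $2^t$:} if $(w,s,y)$ is a sender
and $B\subseteq B_{s,y}$, fix $x_w=D(w,s,y,q,a)$. This divides $|B|$ by $2^t$.
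Since the decoder is correct, it discards no $x$ with $f(q,x)=a$.

\smallskip
Now take any sender $(w,s,y)$ and apply (b) to $B_{s,y}$. While a free
coordinate remains, pick one and apply (a) and then (b) with it. Each round
fixes only coordinates in one $(M+1)$-set, and in the end all coordinates are
fixed. So (b) is applied at least $g$ times. No density exceeds $1$, whence
\[
\PP(A=a\mid E_{w,s,y})=\delta(B_{s,y})\le2^{-gt}.
\]
This holds for all $a$ and all possible $q$ and $y$. Therefore
$H(A^{[w,s]})\ge H(A\mid Q,X_s,W=w,S=s)\ge gt$.
\end{proof}

\subsection{Achievability for Theorem~\ref{thm:main}}

A \emph{cover} is a sequence $q=(P_1,\dots,P_g)$ of $(M+1)$-subsets of $[K]$
whose union is $[K]$. Let $q(w)$ be its first member that contains $w$.

\smallskip
\textbf{Random Cover Scheme:} The user sends a cover $Q$ chosen uniformly
among those with $Q(W)=S\cup\{W\}$. The server returns the sums
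$Y_i=\sum_{k\in P_i}X_k$ for $i\in[g]$.

\begin{lemma}\label{lem:scheme}
For uniformly distributed $(W,S)$, the Random Cover scheme is well defined,
decodable, and $W$-private. Its answer is $gt$ bits long.
\end{lemma}

\begin{proof}
Fix $w$, and sort the covers into classes by the $M$-set
$s=q(w)\setminus\{w\}$. A permutation of $[K]$ that fixes $w$ and takes $s$ to
$s'$ maps the class of $s$ bijectively onto that of $s'$. So all $M$-subsets
of $[K]\setminus\{w\}$ have classes of the same size, which is nonzero because
covers exist.

Given $W=w$, the set $S$ selects a uniform class, and $Q$ is a uniform member
of it. Hence $Q$ is uniform over all covers, whatever $w$ is. As $X$ is
independent of $(W,Q)$, the scheme is $W$-private. The answer consists of $g$
elements of $\F$. One of them is $X_W+\sum_{k\in S}X_k$, from which the user
obtains $X_W$.
\end{proof}

Lemma~\ref{lem:converse} gives $C_W\le1/g$ and Lemma~\ref{lem:scheme} gives
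$C_W\ge1/g$. This proves Theorem~\ref{thm:main}.

\begin{remark}\label{rem:adaptive}
Move (a) chooses $s$ after seeing the box. The following example, which the
proof does not need, shows that fixed decoding sets as
in~\cite[Proposition~1]{kadhe} may not exist.

Let $K=5$, $M=2$, and $t=2$. A query is an ordering $(u,v_1,\dots,v_4)$ of
$[5]$. Through a fixed surjection, the value of $X_u$ selects one of the three
perfect matchings of the last four positions. The answer consists of $X_u$
and the sums over the two matched pairs. The user puts $W$ in a uniform
position. Unless this is the first position, it puts a random member of $S$
first and the other member in the position matched to that of $W$. All
remaining indices are placed at random.

The user can decode, and for uniform $(W,S)$ every ordering has probability
$1/120$ given $(W,X)$. However, any two indices other than $v_1$ miss some
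$v_j$ with $j\ne1$. When $X_u$ matches $v_1$ with $v_j$, adding $1$ to both
$X_{v_1}$ and $X_{v_j}$ leaves the answer unchanged. So no fixed pair of
other messages always suffices to decode $X_{v_1}$.
\end{remark}

\section{$(W,S)$-Privacy Problem}

\subsection{Converse for Theorem~\ref{thm:WS}}

Fix $q$, $a$, and a sender $(w,s,y)$. Since $(W,S)$ has full support and is
independent of $(Q,X)$, the triple $(w',s,y)$ is a sender for every
$w'\notin s$. Starting from $B_{s,y}$, we can therefore apply move (b) to each
of the $K-M$ free coordinates. This gives $\delta(B_{s,y})\le2^{-(K-M)t}$, and
$H(A^{[w,s]})\ge(K-M)t$ follows as before.

\subsection{Achievability for Theorem~\ref{thm:WS}}

We use the MDS scheme of~\cite{kadhe}, in the parity-check form
of~\cite{lrc}. Take $2^t\ge K$ and distinct $\alpha_1,\dots,\alpha_K\in\F$. The
query is constant, so the scheme is $(W,S)$-private. The server returns
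$\sum_i\alpha_i^kX_i$ for $0\le k<K-M$, where $0^0=1$. After subtracting its
side information, the user is left with an invertible Vandermonde system in
the other $K-M$ messages. The download is $(K-M)t$ bits, which proves
Theorem~\ref{thm:WS}.

\section{$W$-Privacy for Multiple Servers}

We apply the code of~\cite{tsc} to the sums $Y_1,\dots,Y_g$. Let $N-1$ divide
$t$.

\smallskip
\textbf{Multi-Server Scheme:} The user draws a cover $Q=(P_1,\dots,P_g)$ as in
Section~\ref{sec:W}, and lets $b$ be the least index with $W\in P_b$. Each
$Y_i$ is cut into pieces $Y_{i,1},\dots,Y_{i,N-1}$ of $t/(N-1)$ bits, and
$Y_{i,0}=0$. The user draws an independent uniform vector
$V\in\mathbb{Z}_N^g$. Server $j\in[N]$ receives $Q$ and $v=V+je_b$, where $e_b$
is the $b$-th unit vector. It returns the bitwise sum $\sum_iY_{i,v_i}$.

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Each server's vector is uniform and independent of $(W,S,Q,X)$, so privacy
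follows from Lemma~\ref{lem:scheme}. The $N$ answers are $Z+Y_{b,r}$ for
$r\in\mathbb{Z}_N$, where $Z=\sum_{i\ne b}Y_{i,V_i}$. Subtracting the answer
with $r=0$ from the others yields $Y_b$, and hence $X_W$.

An answer is zero when its vector $v$ is zero, which has probability
$N^{-g}$. For each $(w,s)$, its entropy is thus at most
$1+(1-N^{-g})t/(N-1)$. The reciprocal of the rate is then at most
\[
\frac Nt+\frac{N(1-N^{-g})}{N-1}
=\frac Nt+\sum_{k=0}^{g-1}\frac1{N^k}.
\]
Letting $t\to\infty$ completes the proof.
\end{proof}

\section{Conclusion}

Both halves of the single-server capacity theorem come from covering $[K]$ by
sets of the form $S\cup\{W\}$. In any $W$-private scheme in which every demand
is possible, the senders of one query supply such a covering, and each set
chosen greedily costs $t$ bits. For uniform $(W,S)$, a random covering of
minimum size hides the demand and costs $t$ bits per set.

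\end{document}
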